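# An exact lag criterion for randomized inertial primal-dual algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study randomized inertial primal-dual splitting in which every block has its own activation probability, inertia and relaxation, and is read by the other blocks at its own extrapolated point. We attach an explicit number, the lag, to each block. Under a blockwise bound on the relaxation, the iterates converge almost surely on all convex problems, for small steps, if the largest primal lag and the largest dual lag have a negative sum. If the sum is positive, they diverge almost surely on a bilinear problem for all small steps. For monotone inclusions the inequality must be replaced by an exact balance equation. As an application, we determine the relaxation threshold of the algorithm of Wen, Yue, Tang and Peng.

**MR Subject Classification** 47H05, 65K05, 90C25

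## 1 Introduction

Primal-dual splitting methods [2–4] solve composite monotone inclusions and convex programs without inverting linear operators. They have been equipped with inertia [5] and with random activation of blocks [6, 7]. Wen, Yue, Tang and Peng [1] combined these two devices.

Their algorithm [1, (5.7)] has an unusual feature. The dual variable is extrapolated for its own update, but the primal step reads it without extrapolation. This may be unintended, since their proof treats the fully extrapolated iteration. Either way, it raises a question. *If each block has its own inertia, relaxation and activation probability, and is read by the others at its own extrapolated point, which combinations converge?*

The existing theory does not answer this. Fercoq and Bianchi [8] observed that random sweeping theory needs mutually orthogonal blocks, which the primal-dual metric does not provide; see also [9]. The randomized methods of [8–13] use specially chosen corrections or extrapolations. In the deterministic case without inertia, Banert, Upadhyaya and Giselsson [14] proved convergence of the Chambolle–Pock method for extrapolation $\theta>1/2$. Recently, Upadhyaya [15] reached $0<\theta\le 1/2$.

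We answer the question for small steps. Let block $i$ have activation probability $p_i$, inertia $\alpha_i$ and relaxation $\lambda_i$. Suppose that the other blocks read its current value, plus $\beta_i$ times its last displacement, plus $\gamma_i$ times its current residual. Its *lag* is
$$\tau_i=\frac1{2p_i}+\frac{\alpha_i}{1-\alpha_i}-\beta_i-\frac{\gamma_i(1-\alpha_i)}{\lambda_ip_i}.\tag{1.1}$$
The first two terms can be read as delays caused by sampling and by momentum, and the last two as anticipations. When $\lambda_i<2(1-\alpha_i)$, convergence on convex problems is decided by the sign of
$$\max_{j\ \mathrm{primal}}\tau_j+\max_{k\ \mathrm{dual}}\tau_k .$$
Convergence needs no smoothness, strong convexity or independence between blocks. The main point of the proof is that convexity gives a two-sided bound on the work done on each block by the coupling, so that bilinear problems are the worst case.

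The paper is organized as follows. Section 2 introduces the scheme and an energy identity. Section 3 proves the lag criterion and its sharpness. Section 4 treats monotone inclusions. Section 5 applies the results to [1] and to other known methods.

## 2 A stochastic inertial primal-dual scheme

**Notation 2.1.** The finite set $I$ is the disjoint union of primal indices $I_P$ and dual indices $I_D$. The $H_i$ are separable real Hilbert spaces, and $u=(u_P,u_D)$ is a vector in their direct sum. Given bounded linear operators $L_{kj}:H_j\to H_k$ for $j\in I_P$, $k\in I_D$, set
$$Qu=(-L^*u_D,\;Lu_P).$$
Thus $Q^*=-Q$. Families of scalars, such as $\alpha=(\alpha_i)$, act blockwise. We put $\sigma_i=-1$ on $I_P$ and $\sigma_i=1$ on $I_D$, and write $\Delta a_n=a_{n+1}-a_n$.

**Problem 2.1.** Let $A_i$ be maximally monotone and $C_i$ cocoercive on $H_i$. Find $u$ such that
$$0\in Au+Cu-Qu .$$
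The solution set $\mathbf Z$ is assumed nonempty. The problem is *convex* if $A_i=\partial f_i$ and $C_i=\nabla h_i$, with $f_i,h_i$ proper, convex and lower semicontinuous.

These are the Kuhn–Tucker forms of [1, Problems 5.1 and 5.2].

Let $F_i$ be strongly positive bounded self-adjoint operators. Let $(\varepsilon_n)$ be i.i.d. in $\{0,1\}^I$, with $P[\varepsilon_{i,n}=1]=p_i>0$. From deterministic points $u_{-1},u_0$, iterate
$$
\begin{cases}
d_n=u_n-u_{n-1},\qquad w_n=u_n+\alpha d_n,\qquad v_n=u_n+\beta d_n,\\
\hat w_{j,n}=J_{F_jA_j}\Big(w_{j,n}-F_j\big(C_jw_{j,n}+\sum_kL_{kj}^*v_{k,n}\big)\Big),& j\in I_P,\\
\hat w_{k,n}=J_{F_kA_k}\Big(w_{k,n}-F_k\big(C_kw_{k,n}-\sum_jL_{kj}(v_{j,n}+\gamma_j(\hat w_{j,n}-w_{j,n}))\big)\Big),& k\in I_D,\\
u_{n+1}=w_n+\lambda\varepsilon_n(\hat w_n-w_n).
\end{cases}\tag{2.1}
$$
Here $\alpha_i\in[0,1)$, $\lambda_i>0$, $\beta_i,\gamma_i\in\mathbb R$, and $\gamma_k=0$ on $I_D$. Each iterate takes finitely many values, so it is integrable. We write $\mathrm E_n$ for expectation given $\varepsilon_0,\dots,\varepsilon_{n-1}$.

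In [1] the activations obey the rule
$$L_{kj}\ne0\ \Longrightarrow\ \varepsilon_{k,n}\le\varepsilon_{j,n},\tag{R}$$
so that only active resolvents have to be computed. Our convergence proofs do not need (R).

**Definition 2.1.** The *type* of block $i$ is $(p_i,\alpha_i,\beta_i,\gamma_i,\lambda_i)$. Put
$$\eta=\frac{\lambda}{1-\alpha},\qquad \kappa=\frac{\alpha^2}{1-\alpha},\qquad \mu=\eta p,\qquad \pi=\frac{1-\gamma}{\mu}+\alpha-\beta.\tag{2.2}$$
We call $\pi_i$ the *offset* of the block. The steps have *size at most* $\rho$ if $\|F_D^{1/2}LF_P^{1/2}\|\le\rho$ and every $F_i^{1/2}C_iF_i^{1/2}$ is $\rho^{-1}$-cocoercive.

Any size can be reached by scaling $F$. From (1.1) and (2.2),
$$\mu(\kappa+\pi)=1-\eta/2+\mu\tau.\tag{2.3}$$

In all proofs we substitute $u=F^{1/2}u'$ and so assume $F=\mathrm{Id}$. We also translate a chosen solution to the origin, so that $0\in A0$ and $C0=0$. Define
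$$r_n=\hat w_n-w_n,\qquad \tilde v_n=v_n+\gamma r_n,\qquad z_n=u_n+\frac{\alpha}{1-\alpha}d_n,\qquad b_n=Qz_n .$$
The sequence $z_n$ is familiar from the heavy ball method [16]. By (2.1),
$$\Delta z_n=\eta\varepsilon_nr_n,\qquad d_{n+1}=\alpha d_n+\lambda\varepsilon_nr_n,\qquad w_n=z_n-\kappa d_n,\tag{2.4}$$
$$s_n:=Q\tilde v_n-r_n\in A\hat w_n+Cw_n,\qquad \hat w_n-\tilde v_n=(\alpha-\beta)d_n+(1-\gamma)r_n.\tag{2.5}$$
Convexity of the squared norm gives
$$\Delta\|d_{i,n}\|^2\le(1-\alpha_i)\big(\eta_i^2\|r_{i,n}\|^2-\|d_{i,n}\|^2\big).\tag{2.6}$$

The proofs use the iteration only through (2.4)–(2.5), and never use $\gamma_k=0$. We may therefore exchange the primal and dual sides, replacing $L$ by $-L^*$. We omit the index $n$ when it is clear.

Using inverse probability weights as in [6], set
$$U(z)=\sum_i\frac{\|z_i\|^2}{2\mu_i},\qquad G(z)=\langle Lz_P,z_D\rangle,$$
$$\Theta_n(g)=\Big\langle b_n,\frac{g}{1-\alpha}d_n\Big\rangle,\qquad M_n=U(z_n)+\Theta_n(\alpha-\beta),$$
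where $g_i$ depends only on the type of block $i$. We write $\doteq$ for equality up to $K\rho(\|r_n\|^2+\|d_n\|^2)$, with $K$ depending only on the set of types.

**Lemma 2.1.** *If the steps have size at most $\rho$, then*
$$\mathrm E_n\Delta U(z_n)+\langle s,\hat w\rangle+\langle r,(1-\eta/2)r\rangle=\langle r,\kappa d\rangle+\langle\hat w-\tilde v,Q\hat w\rangle,\tag{2.7}$$
$$\mathrm E_n\Delta\Theta_n(g)\doteq\langle b,g(\mu r-d)\rangle,\qquad \mathrm E_n\Delta G(z_n)\doteq\langle b,\sigma\mu r\rangle,\tag{2.8}$$
$$\mathrm E_n\Delta M_n+\langle s,\hat w\rangle+\langle r,(1-\eta/2)r\rangle\doteq\langle r,\kappa d\rangle+\langle b,\pi\mu r\rangle.\tag{2.9}$$

*Proof.* By (2.4), $\mathrm E_n\Delta U(z_n)=\langle r,z\rangle+\frac12\langle r,\eta r\rangle$. Since $Q$ is skew,
$$\langle s,\hat w\rangle=-\langle r,\hat w\rangle+\langle\hat w-\tilde v,Q\hat w\rangle .$$
As $\hat w=z+r-\kappa d$, this gives (2.7).

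For (2.8), expand the products and use $\mathrm E_n\Delta z=\mu r$, $\mathrm E_n\Delta d=(1-\alpha)(\mu r-d)$ and $\|Q\|\le\rho$.

Finally, $\langle\hat w-\tilde v,Q\hat w\rangle\doteq\langle b,(\alpha-\beta)d+(1-\gamma)r\rangle$. Adding the first relation of (2.8), with $g=\alpha-\beta$, to (2.7) gives (2.9). ∎

We use two classical facts about adapted real sequences.

**Lemma 2.2.** (i) (Robbins–Siegmund [17]) *If $Y_n,a_n,c_n\ge0$, $\mathrm E_nY_{n+1}+a_n\le Y_n+c_n$ and $\sum c_n<\infty$ a.s., then $Y_n$ converges and $\sum a_n<\infty$ a.s.*

(ii) (Martingale strong law) *If $X_n$ has uniformly bounded increments and $\mathrm E_n\Delta X_n\ge c$, then $\liminf X_n/n\ge c$ a.s.*

The next lemma follows the argument of [6].

**Lemma 2.3.** *Suppose that $r_n\to0$ a.s. Suppose also that, for a fixed equivalent Hilbert norm $|\cdot|$ and each $u^*\in\mathbf Z$, the sequence $|z_n-u^*|$ converges a.s. Then $u_n$ converges weakly a.s. to a $\mathbf Z$-valued random variable.*

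*Proof.* By (2.4), $d_n\to0$. Hence the differences between $u_n$, $z_n$, $\hat w_n$ and $\tilde v_n$ tend to zero. By separability, there is one event of probability one on which $|z_n-u^*|$ converges for all $u^*\in\mathbf Z$.

The vectors $s_n-Cw_n+C\hat w_n-Q\hat w_n\in(A+C-Q)\hat w_n$ tend to zero strongly. Since $A+C-Q$ is maximally monotone, every weak cluster point lies in $\mathbf Z$. Opial's lemma completes the proof. ∎

## 3 The lag criterion for convex problems

**Theorem 3.1.** *Fix finite sets of primal and dual types such that*

(i) *$\lambda_i<2(1-\alpha_i)$ for every type;*

(ii) *$\max_{j\ \mathrm{primal}}\tau_j+\max_{k\ \mathrm{dual}}\tau_k<0$.*

*Then there is $\rho_0>0$, depending only on these types, with the following property. For every convex problem with blocks of these types, every joint activation law and all steps of size at most $\rho_0$,*
$$\sum_n\mathrm E\|\hat w_n-w_n\|^2<\infty,$$
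*and $u_n$ converges weakly a.s. to a $\mathbf Z$-valued random variable.*

*Proof.* Let the steps have size at most $\rho\le1$. Constants $K,K_1$ depend only on the types. Constants $K_0$ may also depend on the problem, the chosen solution and the starting points, but not on the horizon $N$ below. Condition (i) says that $\eta_i<2$.

After the translation, we normalize $\varphi_i=f_i+h_i$ so that $\varphi_i\ge\varphi_i(0)=0$. Put $\varphi(u)=\sum_i\varphi_i(u_i)$. By (2.5), convexity and the descent lemma for $h_i$,
$$\varphi_i(\hat w_i)+\langle s_i,\zeta-\hat w_i\rangle\le\varphi_i(\zeta)+\tfrac\rho2\|r_i\|^2\qquad(\zeta\in H_i).\tag{3.1}$$

For weights $\theta_i\in(0,1]$, define averages by $m_0=\hat w_0$ and $\Delta m_n=\theta(\hat w_n-m_n)$. Convexity and (3.1) with $\zeta=m_{i,n}$ give
$$\Delta\varphi_i(m_{i,n})\le\langle s_i,\Delta m_i\rangle+\tfrac\rho2\|r_i\|^2.\tag{3.2}$$
Put $a_n=\hat w_n-z_n=r_n-\kappa d_n$ and $e_n=z_n-m_n$. Then
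$$e_{n+1}=(1-\theta)e_n-\theta a_n+\eta\varepsilon_nr_n.\tag{3.3}$$
We use two such averages. The first, $(m',e')$, has $\theta_i=1/(1+\alpha_i)$. The second, $(m'',e'')$, has a common weight $\theta\in(0,1)$ so small that
$$\theta(1+\kappa_i^2\eta_i^2)\le\mu_i(1-\eta_i/2)\quad\text{for all }i.\tag{3.4}$$

Fix $N$, and write $[x,y]_i=\sum_{n<N}\mathrm E\langle x_{i,n},y_{i,n}\rangle$. Define
$$S_i=[r,r]_i,\qquad D_i=[r,d]_i,\qquad W_i=[b,r]_i,$$
$$R_n=\mathrm E\big(\|r_n\|^2+\|d_n\|^2+\|e_n'\|^2+\|e_n''\|^2\big),\qquad \Sigma_N=\sum_{n<N}R_n,$$
$$B_N=R_N+\big(R_N\,\mathrm E\|z_N\|^2\big)^{1/2}+\rho\,\mathrm E\|z_N\|^2.$$
The recursions for $d,e',e''$ are strict contractions driven by $r$, so
$$\Sigma_N\le K\sum_iS_i+K_0.\tag{3.5}$$
For families indexed by $I$, we write $X_i\lesssim Y_i$ if, for all $N$,
$$\sum_i(X_i-Y_i)^+\le K(\rho\Sigma_N+B_N)+K_0 .$$
We write $\approx$ if this holds in both directions. These relations are transitive. They can be added, and multiplied by nonnegative coefficients depending only on the types.

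**Step 1. Summation by parts.** We claim that for $m\in\{m',m'',\hat w\}$,
$$[s+r,\Delta m]_i\approx\mu_iW_i.\tag{3.6}$$
Write $m=z-e$, with $e\in\{e',e'',-a\}$. Since $\|s+r-b\|\le K\rho(\|r\|+\|d\|)$, we may replace $s+r$ by $b$. Now $[b,\Delta z]_i=\mu_iW_i$, while
$$[b,\Delta e]_i=\mathrm E\langle b_{i,N},e_{i,N}\rangle-\langle b_{i,0},e_{i,0}\rangle-\sum_{n<N}\mathrm E\langle\Delta b_{i,n},e_{i,n+1}\rangle .$$
This is $\approx0$ by the Cauchy–Schwarz inequality, because $\|\Delta b_n\|\le K\rho\|r_n\|$.

**Step 2. We show that $D_i\lesssim\mu_iW_i$.** Put $\xi_n=m'_n-u_{n-1}$. Subtract $(1+\alpha)u_n=w_n+\alpha u_{n-1}$ from $(1+\alpha)m'_{n+1}=\hat w_n+\alpha m'_n$. This gives
$$r_n=\xi_{n+1}+\alpha\Delta\xi_n,$$
and hence $\langle r_i,\Delta\xi_i\rangle\ge\frac12\Delta\|\xi_i\|^2$. Also $\Delta m'=d+\Delta\xi$. So (3.2) shows that $\psi_i=\varphi_i(m_i')+\frac12\|\xi_i\|^2\ge0$ satisfies
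$$\Delta\psi_i+\langle r_i,d_i\rangle\le\langle s_i+r_i,\Delta m_i'\rangle+\tfrac\rho2\|r_i\|^2.\tag{3.7}$$
Sum over $n<N$ and apply (3.6).

**Step 3. We show that $W_i\lesssim S_i$.** Taking $\zeta=\hat w_{i,n+1}$ in (3.1) and summing gives
$$[s,\Delta\hat w]_i\le\mathrm E\varphi_i(\hat w_{i,N})+\tfrac\rho2S_i .$$
Taking $\zeta=0$ gives $\mathrm E\varphi(\hat w_N)\le\mathrm E\langle s_N,\hat w_N\rangle+\frac\rho2R_N\le KB_N$. Thus $[s,\Delta\hat w]_i\lesssim0$.

Moreover, $\Delta w=\alpha^2d+(1-\alpha^2)\eta\varepsilon r$ and $[r,\Delta r]_i\le\frac12\mathrm E\|r_{i,N}\|^2$. By (3.6) and Step 2,
$$\mu_iW_i\lesssim[r,\Delta\hat w]_i\lesssim\alpha_i^2D_i+(1-\alpha_i^2)\mu_iS_i\lesssim\alpha_i^2\mu_iW_i+(1-\alpha_i^2)\mu_iS_i .$$
The claim follows because $\alpha_i<1$.

**Step 4. We show that $0\lesssim W_i$.** Write $e=e''$ and $t=\hat w-m''=e+a$. The vector $(1-\theta)e-\theta a$ equals $(1-\theta)t-a$. Hence (3.3) and convexity of the squared norm give
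$$\mathrm E_n\Delta\|e_i\|^2\le\theta\|a_i\|^2+2\mu_i\langle(1-\theta)t_i-a_i,r_i\rangle+\eta_i\mu_i\|r_i\|^2 .$$
Summing and dividing by $2\mu_i$, we obtain
$$0\lesssim\frac{\theta}{2\mu_i}[a,a]_i+(1-\theta)[r,t]_i-(1-\eta_i/2)S_i+\kappa_iD_i .$$
By (2.6), $[a,a]_i\lesssim2(1+\kappa_i^2\eta_i^2)S_i$. So (3.4) yields $0\lesssim(1-\theta)[r,t]_i+\kappa_iD_i$.

On the other hand, (3.2) and $\varphi_i\ge0$ give $0\lesssim[s,\Delta m'']_i$. By (3.6), this means $\theta[r,t]_i\lesssim\mu_iW_i$. Together with Step 2,
$$0\lesssim\Big(\frac{1-\theta}\theta+\kappa_i\Big)\mu_iW_i .$$

**Step 5. Use of the lag condition.** By (ii), choose $c$ with $\max_k\tau_k<c<-\max_j\tau_j$. By (2.3),
$$g_i:=\mu_i(\kappa_i+\pi_i-c\sigma_i)=1-\eta_i/2+\mu_i(\tau_i-c\sigma_i)<1-\eta_i/2 .$$
By (i), also $g_i^+<1-\eta_i/2$. Steps 2–4 give
$$\kappa_iD_i+(\pi_i-c\sigma_i)\mu_iW_i\lesssim g_iW_i\lesssim g_i^+S_i .$$
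Subtract $c$ times the second relation of (2.8) from (2.9), and sum over $n<N$. Using (3.1) with $\zeta=0$, we get
$$\mathrm EU(z_N)+\sum_{n<N}\mathrm E\varphi(\hat w_n)+\sum_i(1-\eta_i/2-g_i^+)S_i\le K(\rho\Sigma_N+B_N)+K_0 .$$
For small $\rho$, (3.5) and Young's inequality now give, for every $N$,
$$\Sigma_N+\sum_{n<N}\mathrm E\varphi(\hat w_n)\le K_1R_N+K_0.\tag{3.8}$$

**Step 6. Removal of the boundary term.** Since $R_N=\Sigma_{N+1}-\Sigma_N$, (3.8) implies
$$\Sigma_{N+1}-K_0\ge(1+1/K_1)(\Sigma_N-K_0).$$
Thus either $\Sigma_N$ is bounded, or $\liminf\Sigma_N^{1/N}\ge1+1/K_1$. We exclude the second case.

Let $V_n=U(z_n)+\sum_i\kappa_i\psi_{i,n}+\nu\|d_n\|^2$, where $\nu>0$ satisfies $\nu(\eta_i^2+2)\le1-\eta_i/2$ for all $i$. Add to (2.7) the inequalities (3.7) with weights $\kappa_i$, and (2.6) with weight $\nu$. The terms $\langle r,\kappa d\rangle$ cancel.

We have $\langle s,\hat w\rangle\ge-\frac\rho2\|r\|^2$, $s+r=Q\tilde v$ and $\Delta m'=d+(r-\xi)/(1+\alpha)$. Therefore
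$$\mathrm E_n\Delta V_n+2\nu\|r_n\|^2\le K\rho\,(V_n+\|r_n\|^2).$$
For small $\rho$, this gives $\mathrm E\|r_n\|^2\le K_0(1+K\rho)^n$. By (3.5), $\limsup\Sigma_N^{1/N}\le1+K\rho$.

Choose $\rho_0$ so that, in addition, $K\rho_0<1/K_1$. Then $\Sigma_N$ is bounded, and (3.8) gives
$$\sum_n\mathrm E\big(\|r_n\|^2+\|d_n\|^2+\varphi(\hat w_n)\big)<\infty.\tag{3.9}$$

**Step 7. Convergence of the iterates.** Call a real sequence $X_n$ *negligible* if $\sum\mathrm E|X_n|<\infty$. By (3.9), the squared norms of $\Delta s$, $\Delta\hat w$, $\Delta b$, $a$ and $s-b$ are negligible. Applying (3.1) at times $n$ and $n+1$ gives
$$-\varphi_i(\hat w_{i,n})-\tfrac\rho2\|r_{i,n+1}\|^2-\langle\Delta s_i,\Delta\hat w_i\rangle\le\langle s_i,\Delta\hat w_i\rangle\le\varphi_i(\hat w_{i,n+1})+\tfrac\rho2\|r_{i,n}\|^2 .$$
Hence $\langle s_i,\Delta\hat w_i\rangle$ is negligible, and so is $\langle b_i,\Delta\hat w_i\rangle$. Since $\hat w=z+a$, it follows that
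$$\langle b,\pi\mu r\rangle+\mathrm E_n\Delta\langle b,\pi a\rangle$$
is negligible. Put
$$Y_n=M_n+\langle b_n,\pi a_n\rangle+K(\|r_n\|^2+\|d_n\|^2),$$
with $K$ so large that $Y_n\ge\frac12U(z_n)$. By (2.9), $\mathrm E_n\Delta Y_n$ is bounded above by a negligible sequence. So $Y_n$ converges a.s. by Lemma 2.2(i), and $z_n$ is a.s. bounded.

Since $r_n,d_n\to0$ a.s., $U(z_n)$ converges a.s. The solution placed at the origin was arbitrary, so Lemma 2.3 applies. ∎

We next show that the threshold in (ii) is sharp. Growth of second moments would not prove this, because it is compatible with almost sure convergence. We therefore spread the noise over many blocks.

**Theorem 3.2.** *Let a primal type and a dual type, labelled $1$ and $2$, satisfy $\tau_1+\tau_2>0$. There is a finite-dimensional problem with blocks of these types, $A=C=0$ and $L$ invertible, together with an activation law, for which the following holds. If $F=\ell\,\mathrm{Id}$ with $\ell>0$ small enough and $u_{-1}=u_0\ne0$, then $\|u_n\|$ grows exponentially a.s. If $p_1\ge p_2$, the law obeys* (R).

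*Proof.* By exchanging the sides, we may assume $p_1\ge p_2$. Put $\bar\tau=(\tau_1+\tau_2)/2$, and let $m\ge7/(p_2\bar\tau)$ be a power of two. Let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Choose rationally independent $\omega_1,\dots,\omega_m\in[1,2]$, and put $\Lambda=H\operatorname{diag}(\omega_a)$.

Take one primal block $\mathbb R^m$ and $m$ scalar dual blocks, coupled by $\Lambda$. After normalization, $L=\ell\Lambda$. Activate the primal block by $\chi_0$ and the $k$-th dual block by $\chi_0\chi_k$. Here the $\chi$'s are independent Bernoulli variables, with $\mathrm E\chi_0=p_1$ and $\mathrm E\chi_k=p_2/p_1$. All $O$-constants below are independent of $\ell$, $n$ and the sample path.

**Step 1. Growth of the energy.** Here $s=0$, so $\|r\|=O(\ell)(\|z\|+\|d\|)$. By (2.4) and $\alpha_i<1$, the cone $\|d\|\le K\ell\|z\|$ is invariant for a large fixed $K$ and small $\ell$. It contains the initial state. Hence $z_n\neq0$ and $r=b+O(\ell^2)\|z\|$.

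Put $c=(\tau_2-\tau_1)/2$ and $V_n=M_n-cG(z_n)+\Theta_n(\kappa)$. Then $V_n=(1+O(\ell))U(z_n)$. By (2.3), (2.8) and (2.9),
$$\mathrm E_n\Delta V_n=\bar\tau\langle b,\mu b\rangle+O(\ell^3)\|z\|^2 .$$
The singular values of $\Lambda$ are at least $1$, so $\langle b,\mu b\rangle\ge2\mu_1\mu_2\ell^2U(z)$.

Write $z=(x,y)$. Since $\langle z,b\rangle=0$,
$$\Delta V_n=\ell\chi_0\sum_k\Big(\frac{\chi_k}{p_2}-\frac1{p_1}\Big)y_k(\Lambda x)_k+O(\ell^2)\|z\|^2 .$$
The leading term has conditional second moment at most $\ell^2p_2^{-1}\sum_ky_k^2(\Lambda x)_k^2$. Expanding the logarithm gives
$$\mathrm E_n\Delta\log V_n\ge\ell^2\Big(2\bar\tau\mu_1\mu_2-\frac{\Gamma(z_n)}{2p_2}\Big)+O(\ell^3),\qquad \Gamma(z)=\frac{\sum_ky_k^2(\Lambda x)_k^2}{U(z)^2}.\tag{3.10}$$

**Step 2. The time average of $\Gamma$.** Let $\Phi_t$ be the flow of $\dot x=-\mu_1\Lambda^*y$, $\dot y=\mu_2\Lambda x$. On $\{U=1\}$ it has the form
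$$x_a=\sqrt{2\mu_1U_a}\cos\phi_a,\qquad(H^*y)_a=\sqrt{2\mu_2U_a}\sin\phi_a,\qquad\dot\phi_a=\sqrt{\mu_1\mu_2}\,\omega_a,$$
with constants $U_a\ge0$ of sum $1$. Thus $\Gamma$ is a trigonometric polynomial in the phases, of degree at most four and with bounded coefficients. By rational independence, its time averages converge, uniformly in the initial point, to its mean over independent uniform phases.

For such phases, $y_k$ and $(\Lambda x)_k$ have variances at most $\mu_2/m$ and $4\mu_1/m$. Each is a sum of independent sinusoids, so its fourth moment is at most three times its squared variance. By the Cauchy–Schwarz inequality, the mean of $\Gamma$ is at most $12\mu_1\mu_2/m$. Hence there is $T>0$ such that, for all $z\neq0$,
$$\bar\Gamma(z):=\frac1T\int_0^T\Gamma(\Phi_tz)\,dt\le\frac{14\mu_1\mu_2}m\le2p_2\bar\tau\mu_1\mu_2 .$$

**Step 3. A corrected test function.** Define
$$\Psi(z)=\int_0^T(1-t/T)\,\Gamma(\Phi_tz)\,dt .$$
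This function is smooth away from zero and homogeneous of degree zero. Its derivative along the flow is $\bar\Gamma-\Gamma$. Therefore $\mathrm E_n\Delta\Psi(z_n)=\ell(\bar\Gamma-\Gamma)(z_n)+O(\ell^2)$.

By (3.10), the sequence $X_n=\log V_n-\ell\Psi(z_n)/(2p_2)$ satisfies
$$\mathrm E_n\Delta X_n\ge\bar\tau\mu_1\mu_2\ell^2+O(\ell^3).$$
Its increments are bounded, and so is $\Psi$. For small $\ell$, Lemma 2.2(ii) shows that $V_n$, and hence $\|u_n\|$, grows exponentially a.s. ∎

## 4 The balance criterion for monotone inclusions

Without convex potentials, the offsets of coupled blocks must cancel exactly. We work in the parameter range known for the deterministic relaxed inertial proximal method [18]:
$$\lambda_i<\frac{2(1-\alpha_i)^2}{1-\alpha_i+2\alpha_i^2},\qquad\text{that is,}\qquad\eta_i(1+2\kappa_i)<2.\tag{4.1}$$

**Theorem 4.1.** *Assume* (4.1) *for all types.*

(i) *Suppose that $\pi_j+\pi_k=0$ whenever $L_{kj}\ne0$. There is $\rho_0>0$, depending only on the types, such that for steps of size at most $\rho_0$, the sequence $u_n$ converges weakly a.s. to a $\mathbf Z$-valued random variable.*

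(ii) *Let a primal block and a dual block, labelled $1$ and $2$, satisfy $\pi_1+\pi_2\ne0$. Suppose that $\varepsilon_{2,n}\le\varepsilon_{1,n}$ a.s., or that $\varepsilon_{1,n}\le\varepsilon_{2,n}$ a.s. Let $H_1=H_2=\mathbb R^2$, $C=0$, $F=\mathrm{Id}$ and $L=\ell\,\mathrm{Id}$, with any $\ell>0$. Then there are skew linear operators $A_1,A_2$ with $\mathbf Z=\{0\}$, and a starting point $u_{-1}=u_0$, such that $\|u_n\|$ grows exponentially a.s.*

*Proof.* Define $c_i$ by $c_i(1-\alpha_i)=\kappa_i/(2\eta_i)+\delta_0$, with $\delta_0>0$ small. Use (2.6), (4.1) and $2\langle r,d\rangle\le\eta_i\|r\|^2+\|d\|^2/\eta_i$. For all $r,d\in H_i$ and $\epsilon\in\{0,1\}$, we obtain
$$-(1-\eta_i/2)\|r\|^2+\kappa_i\langle r,d\rangle+c_i\big(\|\alpha_id+\lambda_i\epsilon r\|^2-\|d\|^2\big)\le-\delta_0(\|r\|^2+\|d\|^2).\tag{4.2}$$

(i) Put $G_\pi(z)=\langle Lz_P,\pi_Dz_D\rangle$. The hypothesis says that $\pi_DL=-L\pi_P$. Hence $\mathrm E_n\Delta G_\pi(z_n)\doteq\langle b,\pi\mu r\rangle$. Monotonicity and cocoercivity give
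$$\langle s,\hat w\rangle\ge\langle Cw,w+r\rangle\ge-\tfrac\rho4\|r\|^2 .$$
Let $V_n=M_n-G_\pi(z_n)+\sum_ic_i\|d_{i,n}\|^2$. For small $\rho$, this is a coercive quadratic form in $(z_n,d_n)$, and (2.9) and (4.2) give
$$\mathrm E_n\Delta V_n\le-\tfrac{\delta_0}2(\|r_n\|^2+\|d_n\|^2).$$
By Lemma 2.2(i), $r_n,d_n\to0$ and $(U-G_\pi)(z_n)$ converges a.s. Apply Lemma 2.3 with $|\cdot|^2=U-G_\pi$.

(ii) By exchanging the sides and changing the sign of one variable, we may assume $\varepsilon_2\le\varepsilon_1$. Identify $\mathbb R^2$ with $\mathbb C$. For small $\nu>0$ and small $\delta\neq0$, put
$$A_1=\mathrm i/\nu,\qquad A_2=\mathrm i\nu(\ell^2+\delta),\qquad u_{-1}=u_0=e:=(\mathrm i\nu\ell,1).$$
Then $\det(A-Q)=-\delta$, so $\mathbf Z=\{0\}$. In the rest of the proof, the subscripts $1$ and $2$ denote blocks.

**Step 1. The iterates stay close to the line $\mathbb Ce$.** Let $X=z_1/\nu-\mathrm i\ell z_2$, $D=d_1/\nu$ and $\xi=(X,D,d_2)$. Equation (2.5) reads
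$$(1-\mathrm i\nu)\,r_1/\nu=-(w_1/\nu-\mathrm i\ell\tilde v_2),\qquad(1+A_2)r_2=\nu\ell(\tilde v_1/\nu-\mathrm i\ell w_2)-\mathrm i\nu\delta w_2 .$$
Put $\mathcal R=|\xi|+|\delta||z_2|$. Uniformly for small $\nu$ and $|\delta|\le1$,
$$r_1/\nu=-(X-\kappa_1D)+O(|d_2|)+O(\nu\mathcal R),\qquad r_2=O(\nu\mathcal R).\tag{4.3}$$

Consider the map $(X,D)\mapsto(X+\eta_1r,\alpha_1D+\lambda_1r)$ with $r=-(X-\kappa_1D)$. By (4.2), it is a strict contraction for the norm $(|X|^2/(2\eta_1)+c_1|D|^2)^{1/2}$. Let $\|\xi\|_*$ be this norm plus a large multiple of $|d_2|$.

Fix $\nu$ small. By (4.3) and $\alpha_2<1$, there are $\theta<1$ and $K$ such that, whenever $\varepsilon_1=1$,
$$\|\xi_{n+1}\|_*\le\theta\|\xi_n\|_*+K|\delta||z_2|,\qquad|\Delta z_2|\le K(\|\xi_n\|_*+|\delta||z_2|).$$
When $\varepsilon_1=0$, also $\varepsilon_2=0$. Then $z$ is unchanged and $\|\xi\|_*$ does not increase.

Consequently, for small $\delta$ the cone $\|\xi\|_*\le2K(1-\theta)^{-1}|\delta||z_2|$ is invariant. It contains the initial state. Along every path, $z_2\ne0$, and $z-z_2e$, $d$ and $r$ are all $O(|\delta||z_2|)$.

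**Step 2. Growth along the line.** Let $e^*=(-\mathrm i\nu\ell,1)$, a row vector. Then $e^*(A-Q)\hat w=\mathrm i\nu\delta\hat w_2$. Define
$$\zeta_n=e^*\Big(\mu^{-1}z_n+Q\big[(1-\gamma)\mu^{-1}z_n+(\alpha-\beta)u_{n-1}\big]\Big).$$
By (2.5),
$$\mathrm E_n\Delta\zeta_n=e^*\big(r+Q(\hat w-\tilde v)\big)=-\mathrm i\nu\delta\hat w_2 .$$
By Step 1, $\Delta\zeta_n=O(|\delta||z_2|)$ and $\zeta_n=(g+O(\delta))z_2$, where
$$g=e^*(\mu^{-1}e+Q\pi e)=\frac{\nu^2\ell^2}{\mu_1}+\frac1{\mu_2}+\mathrm i\nu\ell^2(\pi_1+\pi_2).$$
Therefore
$$\mathrm E_n\Delta\log|\zeta_n|=\operatorname{Re}\frac{-\mathrm i\nu\delta}{g}+O(\delta^2)=-\frac{\nu^2\ell^2(\pi_1+\pi_2)}{|g|^2}\,\delta+O(\delta^2).$$
Choose $\delta$ small and of sign opposite to $\pi_1+\pi_2$. Lemma 2.2(ii) gives exponential growth a.s. ∎

## 5 Applications

### 5.1 The algorithm of Wen, Yue, Tang and Peng

With constant parameters, algorithms (5.7) and (5.18) of [1] are (2.1) with common $\alpha$ and $\lambda$, with $\gamma_j=2$ and $\beta_j=\alpha$ on the primal side, and with $\beta_k=0$ on the dual side. The fully extrapolated version has $\beta_k=\alpha$ instead.

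Let $p$ be the largest primal activation probability and $q$ the smallest dual one. In [1], every dual block is coupled to a primal block and (R) holds, so $p\ge q$. Put
$$\lambda^*=\frac{4q(1-\alpha)^2}{(1-\alpha)(p+q)+2pq\,\alpha(1+\alpha)}.\tag{5.1}$$

**Corollary 5.1.** *For the algorithm as printed in* [1], *the following hold.*

(i) *If $\lambda<\lambda^*$, it converges weakly a.s. on every convex problem for all small steps.*

(ii) *If $\lambda>\lambda^*$, there are a convex problem and a law obeying* (R), *with these values of $p$ and $q$, for which it diverges a.s. for all small steps $F=\ell\,\mathrm{Id}$.*

(iii) *Assume* (4.1). *If $\alpha>0$ or $p>q$, then at every step size it diverges a.s. on some linear monotone inclusion in $\mathbb R^2\times\mathbb R^2$.*

*For the fully extrapolated version,* (i) *and* (ii) *hold with $\alpha(1+\alpha)$ replaced by $2\alpha^2$ in* (5.1), *and* (iii) *holds if $p>q$.*

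*Proof.* We have
$$\tau_j=\kappa+\frac1{p_j}\Big(\frac12-\frac2\eta\Big),\qquad\tau_k=\kappa+\alpha-\beta_k+\frac1{2p_k},\qquad\pi_j+\pi_k=\frac1\eta\Big(\frac1{p_k}-\frac1{p_j}\Big)+\alpha-\beta_k .$$
For $p_j=p$ and $p_k=q$, the sum $\tau_j+\tau_k$ has the sign of $\lambda-\lambda^*$. If $\lambda<\lambda^*$, then $\eta<4q/(p+q)\le2$, and these probabilities maximize the two lags. Apply Theorems 3.1, 3.2 and 4.1(ii). ∎

Take $p=1$, with $\lambda$ small and then $q$ small. The examples then satisfy the hypotheses of [1, Theorems 5.1 and 5.4]; the choice $u_{-1}=u_0$ corresponds to the condition $\alpha_1=0$ there. So those theorems do not hold as stated. With $\alpha=0$, the same applies to [7, Propositions 4.6 and 5.3]. When $\alpha>0$, the failure in (iii) occurs even without randomness.

### 5.2 Unequal inertia and weakened extrapolation

Consider first the deterministic Chambolle–Pock method with primal inertia $\alpha_1$ and dual inertia $\alpha_2$. This is (2.1) with $p=\lambda=1$, $\beta=\alpha$ and $\gamma_1=2$.

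**Corollary 5.2.** *Let $\alpha_1,\alpha_2<1/2$. This method converges weakly on all convex problems, for small steps, if*
$$\frac{\alpha_1^2}{1-\alpha_1}+\frac{\alpha_2^2}{1-\alpha_2}<1-2\alpha_1,$$
*and can diverge if the strict reverse inequality holds. If $\alpha_1,\alpha_2<1/3$, a step bound ensuring convergence on all monotone inclusions exists if and only if $\alpha_1=\alpha_2$.*

*Proof.* Here $\tau_1+\tau_2=\kappa_1+\kappa_2-1+2\alpha_1$ and $\pi_1+\pi_2=\alpha_1-\alpha_2$. Apply Theorems 3.1, 3.2 and 4.1. ∎

Equal inertia gives the classical bound $1/3$ [5]. On convex problems, primal inertia alone has the threshold $(3-\sqrt5)/2$, and any dual inertia below $1/2$ is admissible alone. For comparison, (5.1) with $p=q=\lambda=1$ gives the threshold $2-\sqrt3$.

Next, the stochastic primal-dual hybrid gradient method [10] with extrapolation parameter $\theta$ is (2.1) with $\alpha=0$, $\lambda=1$, $p_j=\gamma_j=1$, $\beta_j=0$ and $\beta_k=\theta/p_k$. Let $q=\min_kp_k$.

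**Corollary 5.3.** *This method converges weakly a.s. on all convex problems, for small steps, if $\theta>(1-q)/2$. It can diverge a.s. if $\theta<(1-q)/2$.*

*Proof.* Here $\tau_j=-1/2$ and $\tau_k=(1/2-\theta)/p_k$. Apply Theorems 3.1 and 3.2. ∎

**Remark 5.1.** Our results relate to earlier work as follows.

(i) For the Chambolle–Pock method with extrapolation $\theta$, the lag condition is $\theta>0$. This special case is due to [14, 15], which also give explicit step bounds. Theorem 3.1 adds random activation on both sides, blockwise inertia and relaxation, and gradient steps.

(ii) Almost sure weak convergence of the method of [10] on general convex problems is proved in [12] for $\theta=1$. Corollary 5.3 gives the threshold in $\theta$. The usual weight $1/p_k$ is exactly the one that balances the offsets in Theorem 4.1.

(iii) Subgradient inequalities between successive iterates are used in [14, 15]. Testing them against averages of past iterates is the idea behind Zames–Falb multipliers; see [19]. Step 3 in the proof of Theorem 3.2 is an instance of the perturbed test function method [20].

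(iv) The parameters are constant in time, and we have not optimized $\rho_0$. We do not decide the case in which the largest lags sum to zero, or convergence when some $\lambda_i\ge2(1-\alpha_i)$ and the lag condition holds. The latter case cannot occur for the algorithm of [1].
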